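# Almost sure constants in the second Kiefer–Wolfowitz theorem and the second Marshall inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Least Squares estimator of a convex decreasing density whose second derivative is continuous and positive on an interval $[0,T]$. Supremum norms are taken over $[0,\alpha]$ with $\alpha<T$, or over the half line if the support is $[0,T]$. We find in closed form the almost sure limits of the two Kiefer–Wolfowitz distances, normalized by $(\log n/n)^{3/5}$ and $(\log n/n)^{4/5}$. Replacing the twice integrated estimator by the best function with convex second derivative divides the second distance, in the limit, by a universal factor $\rho\in(2.8,3.63)$. The smallest constant with which the second Marshall inequality holds at the observed sample converges almost surely to a universal number $M\in(2.3,4.63)$. In particular, the constant 1 stated by Balabdaoui and Rufibach (2007) fails almost surely for all large $n$.

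*Key words and phrases:* Convex density, Functional law of the logarithm, Kiefer–Wolfowitz theorem, Least Squares estimation, Marshall's lemma.

## 1 Introduction and main results

### 1.1 The monotone case

Let $X_1,X_2,\dots$ be independent with density $g_0$ on $[0,\infty)$ and distribution function $G_0$. Let $\mathbb G_n$ be the empirical distribution function of $X_1,\dots,X_n$. We write $\|f\|_I=\sup_I|f|$, and $\|f\|_\infty$ if $I$ is the whole domain.

When $g_0$ is nonincreasing, $G_0$ is estimated by the least concave majorant $\widetilde G_n$ of $\mathbb G_n$. Marshall (1970) proved that $\|\widetilde G_n-G\|_\infty\le\|\mathbb G_n-G\|_\infty$ for all concave $G$. With this lemma, the argument of Kiefer and Wolfowitz (1976) gives $\|\widetilde G_n-\mathbb G_n\|_\infty=O((\log n/n)^{2/3})$ almost surely under curvature conditions. Durot and Tocquet (2003) showed that this order is exact in monotone regression.

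Marshall's lemma also determines what can be gained by using another concave function:
$$\|\widetilde G_n-\mathbb G_n\|_\infty=2\inf_{G\text{ concave}}\|\mathbb G_n-G\|_\infty. \tag{1.1}$$
One direction follows from the lemma and the triangle inequality. For the other, lower $\widetilde G_n$ by half of the left side.

### 1.2 Convex estimation via Least Squares

From now on $g_0$ is convex and nonincreasing. The Least Squares estimator $\widehat g_n$ minimizes $\frac12\int g^2-\int g\,d\mathbb G_n$ over convex integrable functions on $[0,\infty)$. Let $\widehat G_n,\widehat H_n,\mathbb H_n,H_0$ be the primitives of $\widehat g_n,\widehat G_n,\mathbb G_n,G_0$ that vanish at 0, and put
$$w_n=\widehat H_n-\mathbb H_n,\qquad w_n'=\widehat G_n-\mathbb G_n .$$
By Groeneboom, Jongbloed and Wellner (2001b, Section 2), $\widehat g_n$ is a piecewise linear density with knots $0=a_0<\dots<a_m$ and support $[0,a_m]$, and
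$$w_n\ge0,\qquad w_n=w_n'=0\ \text{ at the knots and on }[a_m,\infty). \tag{1.2}$$

Dümbgen, Rufibach and Wellner (2007, Lemma 1) proved a first Marshall inequality. If $a<b$ are consecutive knots and $G'$ is convex, then
$$\|\widehat G_n-G\|_{[a,b]}\le2\|\mathbb G_n-G\|_{[a,b]}. \tag{1.3}$$
Balabdaoui and Wellner (2007) used it to obtain the first of the almost sure bounds
$$\|w_n'\|_{[0,\alpha]}=O\big((\log n/n)^{3/5}\big),\qquad \|w_n\|_{[0,\alpha]}=O\big((\log n/n)^{4/5}\big) \tag{1.4}$$
for smooth, strictly curved $g_0$. They asked whether $(\log n/n)^{3/5}$ is the exact order in the convex case.

Call $H$ *4-convex* if $H''$ is convex. On an open interval this means that $H^{(4)}$ is a nonnegative measure. The second bound in (1.4) was derived from the second Marshall inequality of Balabdaoui and Rufibach (2007, Theorem 1.2), which asserts that
$$\|\widehat H_n-H\|_\infty\le\|\mathbb H_n-H\|_\infty\quad\text{for all 4-convex }H. \tag{1.5}$$
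This would make (1.1) true for $\widehat H_n$ and $\mathbb H_n$ as well. However, its proof rests on their Proposition 2.4, which bounds $\widehat H_n-H$ on a knot interval $[a,b]$ by its values at $a$ and $b$. The 4-convex function $H(t)=\widehat H_n(t)-(t-a)(b-t)$ violates that bound. We therefore do not use (1.5).

We determine the exact size of the distances in (1.4), how much any other 4-convex function can improve on the second one, and what replaces (1.5) along an actual sample.

### 1.3 The main results

We assume the following throughout.

**(A)** For some $T>0$, the restriction of $g_0$ to $[0,T]$ is twice continuously differentiable with $g_0''>0$. Either $0<\alpha<T$ and $J=[0,\alpha]$, or else $g_0(T)=0$, $\alpha=T$ and $J=[0,\infty)$.

The exponential density is an example of the first case, and $3(1-t)_+^2$ of the second. Define
$$\theta=\frac1{\cos(\pi/9)},\qquad \kappa=\frac{2\theta^3}3-\frac{\theta^5}{10}=0.66695\ldots,\qquad A=\frac{4+\sqrt{16+15\kappa}}3=3.03314\ldots,$$
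$$W_0=\frac{A-1}{(A^2+\kappa)^{4/5}}=0.32570\ldots,\qquad W_1=\frac{2\sqrt3\,(A-4/9)}{(3A^2+\kappa)^{3/5}}=1.2075\ldots,$$
and $c_j=\frac1{24}(48/5)^{(4-j)/5}W_j$. Thus $c_0=0.0828\ldots$ and $c_1=0.1954\ldots$.

**Theorem 1.1.** *Under (A), almost surely,*
$$\Big(\frac n{\log n}\Big)^{4/5}\|\widehat H_n-\mathbb H_n\|_J\to c_0\max_{[0,\alpha]}\Big(\frac{g_0^4}{(g_0'')^3}\Big)^{1/5},$$
$$\Big(\frac n{\log n}\Big)^{3/5}\|\widehat G_n-\mathbb G_n\|_J\to c_1\max_{[0,\alpha]}\Big(\frac{g_0^3}{g_0''}\Big)^{1/5}.$$

So under (A) both bounds in (1.4) hold, and neither rate can be improved, even along a subsequence.

Next let $H$ range over the 4-convex functions on $[0,\infty)$ with $\|\mathbb H_n-H\|_J<\infty$, and put
$$d_n=\inf_H\|\mathbb H_n-H\|_J,\qquad M_n=\sup_H\frac{\|\widehat H_n-H\|_J}{\|\mathbb H_n-H\|_J}.$$
The number $d_n$ bounds from below the second Kiefer–Wolfowitz distance of every convex density estimator. The number $M_n$ is the best constant in the second Marshall inequality for the observed sample.

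**Theorem 1.2.** *There are numbers $\rho\in(2.8,3.63)$ and $M\in(2.3,4.63)$, independent of $g_0$ and $J$, such that under (A), almost surely,*
$$\frac{\|\widehat H_n-\mathbb H_n\|_J}{d_n}\to\rho\qquad\text{and}\qquad M_n\to M .$$

For almost every sample and all large $n$, the inequality $\|\widehat H_n-H\|_J\le C\|\mathbb H_n-H\|_J$ therefore holds for all 4-convex $H$ simultaneously when $C=4.63$. It fails for some $H$ when $C=2.3$. We identify $\rho$ and $M$ by the variational formulas below, but we do not obtain closed forms for them.

Table 1: The monotone and convex problems compared.

| | Monotone (every sample) | Convex (almost sure limit under (A)) |
|---|---|---|
| Kiefer–Wolfowitz distance divided by the distance to the cone | 2 | $\rho\in(2.8,3.63)$ |
| The same distance divided by the distance to the majorants in the cone | 1 | $\rho/2$ |
| Best Marshall constant | 1 | $M\in(2.3,4.63)$ |

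The second row follows from the first because both cones contain the constants. It shows that the outer envelope $\widehat H_n$ is not a nearest 4-convex majorant of $\mathbb H_n$, even asymptotically.

### 1.4 Reduction to a deterministic problem

We reduce the almost sure limits to extremal problems over a Strassen ball. Dümbgen, Wellner and Wolff (2016) used this strategy for the Grenander estimator at a fixed point. Here the problems behind Theorem 1.1 can be solved explicitly because of an energy identity (Proposition 2.2). Theorem 1.2 also requires a way to join local 4-convex approximations into a global one (Proposition 2.6).

**The limit problem.** For $\xi\in L^2(\mathbb R)$ and $\lambda\ge0$ put
$$Z_\xi(s)=\int_0^s\xi,\qquad Y_\xi(s)=s^4+\int_0^sZ_\xi,\qquad B_\lambda=\{\xi:\|\xi\|_2^2\le24\lambda^5\}.$$
An *excess* of $\xi$ is a function $w\ge0$ on $\mathbb R$ such that

- $Y_\xi+w$ is 4-convex,
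- the measure $(Y_\xi+w)^{(4)}$ is carried by $\{w=0\}$, and
- the set $\{w=0\}$ is unbounded in both directions.

Then $Y_\xi+w$ is a deterministic version of the invelope of Groeneboom, Jongbloed and Wellner (2001a). We shall see that each $\xi$ has exactly one excess $w_\xi$.

Let $K$ range over the 4-convex functions on $\mathbb R$ with $Y_\xi-K$ bounded, and define
$$D=\sup_{\xi\in B_1}\inf_K\|Y_\xi-K\|_\infty,\qquad \rho=\frac{W_0}D,\qquad M=\sup_{\xi\in B_1}\sup_K\frac{w_\xi(0)-K(0)}{\max\{D,\|Y_\xi-K\|_\infty\}}. \tag{1.6}$$
For $\lambda>0$, the map $\xi\mapsto\lambda^2\xi(\cdot/\lambda)$ takes $B_1$ onto $B_\lambda$. It acts on $Y_\xi$, $w_\xi$ and $K$ by $F\mapsto\lambda^4F(\cdot/\lambda)$. We call this *scaling*.

**Local coordinates.** Let $h=(\log n/n)^{1/5}$ and $E_n=\mathbb H_n-H_0$. Then $E_n'=\mathbb G_n-G_0$, which we set to zero on $(-\infty,0)$. For $t\in[0,\alpha]$ define
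$$\gamma(t)=\frac{g_0''(t)}{24},\qquad \lambda(t)^5=\frac{48\,g_0(t)}{5\,g_0''(t)^2},\qquad Z_{n,t}(s)=\frac{E_n'(t+hs)-E_n'(t)}{\gamma(t)h^3},$$
and let $\Gamma=\max_{[0,\alpha]}\gamma\lambda^4$. Let $p_{n,t}$ be the cubic Taylor polynomial of $H_0$ at $t$ plus $E_n(t)+E_n'(t)(\cdot-t)$, and set
$$S_{n,t}F(s)=\frac{(F-p_{n,t})(t+hs)}{\gamma(t)h^4}.$$
The map $S_{n,t}$ preserves 4-convexity. Taylor's formula gives
$$S_{n,t}\mathbb H_n(s)=s^4+\int_0^sZ_{n,t}+o(1), \tag{1.7}$$
and likewise for the first derivative, uniformly in $t$ and in bounded $s$ with $t+hs\in[0,T]$. Also
$$(\widehat H_n-F)(t)=w_n(t)-\gamma(t)h^4S_{n,t}F(0). \tag{1.8}$$

Sequences may be indexed by any infinite set of integers. A sequence $(t_n)$ in $[0,\alpha]$ is *regular with limit $(t,\xi)$* if

- $t_n\to t<T$, $t_n/h\to\infty$ and $(\alpha-t_n)/h\to\infty$, and
- $\xi\in B_{\lambda(t)}$ and $Z_{n,t_n}\to Z_\xi$ locally uniformly.

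Note that $\lambda(t)>0$ for $t<T$.

We now prove the theorems from the results of Section 2. All arguments take place on the event of probability one in Proposition 2.1.

**Proof of Theorem 1.1.** Fix $j\in\{0,1\}$. Choose $t_n\in J$ with $|w_n^{(j)}(t_n)|=\|w_n^{(j)}\|_J-o(h^4)$. By Proposition 2.3(a,b), every subsequence has a further subsequence along which $h^{j-4}|w_n^{(j)}(t_n)|$ tends either to 0 or to $\gamma(t)|w_\xi^{(j)}(0)|$ with $\xi\in B_{\lambda(t)}$. By Proposition 2.4 and scaling,
$$\limsup h^{j-4}\|w_n^{(j)}\|_J\le W_j\max_{[0,\alpha]}\gamma\lambda^{4-j}.$$

Conversely, let $t\in(0,\alpha)$ and $\xi\in B_{\lambda(t)}$. Propositions 2.1(b) and 2.3(a) show that the lower limit is at least $\gamma(t)|w_\xi^{(j)}(0)|$. The supremum over $\xi$ and $t$ matches the upper bound. Inserting the definitions of $\gamma$ and $\lambda$ gives the stated constants. $\square$

**Proof of Theorem 1.2.** The bounds on $\rho$ and $M$ are in Proposition 2.5.

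*The limit of $d_n$.* Proposition 2.6 gives $\limsup d_n/h^4\le D\Gamma$. Suppose that $d_n/h^4\to\epsilon$ along a subsequence. Propositions 2.1(b) and 2.3(c) give $\epsilon\ge\gamma(t)\inf_K\|Y_\xi-K\|_\infty$ for all $t\in(0,\alpha)$ and $\xi\in B_{\lambda(t)}$. By scaling, $\epsilon\ge D\Gamma$. Hence $d_n/h^4\to D\Gamma$. Since $\|w_n\|_J/h^4\to W_0\Gamma$, the first claim follows.

*The upper limit of $M_n$.* Let $\mu>1$. Suppose that along a subsequence there are 4-convex $F_n$ with
$$\|\widehat H_n-F_n\|_J>\mu\epsilon_nh^4,\qquad\text{where }\epsilon_nh^4=\|\mathbb H_n-F_n\|_J.$$
By (1.2), $\widehat H_n-F_n\ge-\epsilon_nh^4$ on $J$. So there are $t_n\in J$ with $(\widehat H_n-F_n)(t_n)>\mu\epsilon_nh^4$, and then $w_n(t_n)>(\mu-1)\epsilon_nh^4$. It follows that $\epsilon_n$ is bounded, and we may assume that $\epsilon_n\to\epsilon\ge D\Gamma>0$.

By Proposition 2.3(b) we may also assume that $(t_n)$ is regular, with limit $(t,\xi)$. Proposition 2.3(a,c) and (1.8) now give a 4-convex $K$ with
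$$w_\xi(0)-K(0)\ge\frac{\mu\epsilon}{\gamma(t)},\qquad \frac\epsilon{\gamma(t)}\ge\max\{D\lambda(t)^4,\|Y_\xi-K\|_\infty\}.$$
Scaling yields $\mu\le M$. As $M>1$, we obtain $\limsup M_n\le M$.

*The lower limit of $M_n$.* Take $\xi\in B_1$ and $K$ for which the quotient in (1.6) is positive. Since $D<\infty$, there is a 4-convex $K_1$ at finite distance from $Y_{2\xi}$. Then $\frac12(s^4+K_1)$ is at finite distance from $Y_\xi$. Forming a convex combination of $K$ and this function, with small weight on the latter, changes the quotient arbitrarily little. So we may assume that $K^{(4)}$ is bounded below by a positive constant.

Let $t\in(0,\alpha)$ and $\epsilon>\Gamma\max\{D,\|Y_\xi-K\|_\infty\}$. Scale $(\xi,K)$ by $\lambda(t)$, and apply Propositions 2.1(b), 2.6 and 2.3(a). By (1.8),
$$\liminf M_n\ge\gamma(t)\lambda(t)^4\,\frac{w_\xi(0)-K(0)}\epsilon .$$
The supremum of the right side over $t,\epsilon,\xi,K$ is $M$. $\square$

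## 2 Intermediate results and proofs

### 2.1 The results

Condition (A) remains in force. The first proposition contains all the probability that we need.

**Proposition 2.1.** *With probability one, the following hold.*

*(a) Every sequence $(t_n)$ in $[0,\alpha]$ has a subsequence along which $t_n\to t$ and $Z_{n,t_n}\to Z_\xi$ locally uniformly, for some $t$ and some $\xi\in B_{\lambda(t)}$.*

*(b) For all $t\in(0,\alpha)$ and $\xi\in B_{\lambda(t)}$ there is a regular sequence with limit $(t,\xi)$, indexed by all large $n$.*

*(c) $Z_{n,0}$ and $Z_{n,\alpha}$ tend to 0 locally uniformly.*

*(d) $\|E_n'\|_\infty\to0$. For some $C$ and all large $n$, the oscillation of $E_n'$ on any interval of length $\ell$ is at most $Ch^3(1+\ell/h)$.*

The next identity is a relative of the Pythagorean identity for projections onto convex cones. Write $q(s)=12s^2$.

**Proposition 2.2.** *If $w$ is an excess of $\xi\in L^2(\mathbb R)$ and $f=(Y_\xi+w)''$, then*
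$$\int\xi^2=\int(f-q)^2+\int(w'')^2+48\int w. \tag{2.1}$$
*Each $\xi$ has at most one excess.*

**Proposition 2.3.** *Each $\xi\in L^2(\mathbb R)$ has an excess $w_\xi$. On the event of Proposition 2.1, the following hold.*

*(a) If $(t_n)$ is regular with limit $(t,\xi)$, then $h^{j-4}w_n^{(j)}(t_n)\to\gamma(t)w_\xi^{(j)}(0)$ for $j=0,1$.*

*(b) Every sequence in $J$ has a subsequence that is regular, or along which $w_n^{(j)}(t_n)=o(h^{4-j})$ for $j=0,1$.*

*(c) Let $(t_n)$ be as in (a), and let $F_n$ be 4-convex with $h^{-4}\|\mathbb H_n-F_n\|_J\to\epsilon<\infty$. Then a subsequence of $S_{n,t_n}F_n$ converges locally uniformly to a 4-convex $K$ with $\gamma(t)\|Y_\xi-K\|_\infty\le\epsilon$.*

The next two results evaluate or bound the constants of the limit problem.

**Proposition 2.4.** *For $j=0,1$ we have $\sup_{\xi\in B_1}|w_\xi^{(j)}(0)|=W_j$.*

**Proposition 2.5.** *Let $\Lambda$ be the best constant in the Landau–Kolmogorov type inequality*
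$$\|\psi''\|_2^2\le\Lambda\|\psi\|_1^{3/4}\|\psi^{(4)}\|_1^{5/4},\qquad 0\le\psi\in C_c^\infty(\mathbb R).$$
*Then $D=40(3\Lambda/512)^{4/5}$ and $1/12\le\Lambda<0.1151$. Moreover, $2.8<\rho<3.63$ and $2.3<M\le1+\rho$.*

The last result constructs global approximations, if desired with a prescribed local piece.

**Proposition 2.6.** *Let $\epsilon>D\Gamma$. On the event of Proposition 2.1 there are, for all large $n$, 4-convex functions $F_n$ on $[0,\infty)$ with $\|\mathbb H_n-F_n\|_J\le\epsilon h^4$.*

*Suppose also that $(t_n)$ is regular with limit $(t,\xi)$, where $0<t<\alpha$. Let $K$ satisfy $\gamma(t)\|Y_\xi-K\|_\infty<\epsilon$, with $K^{(4)}$ bounded below by a positive constant. Then the $F_n$ can be chosen with $S_{n,t_n}F_n(0)=K(0)$.*

### 2.2 Proofs

We use two elementary facts. First, on an interval $I$ of length $\ell$,
$$\|F^{(j)}\|_I\le C\ell^{-j}\big(\|F\|_I+\ell^3|F^{(4)}|(I)\big),\qquad j\le3, \tag{2.2}$$
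where $|F^{(4)}|$ is the variation measure. This follows from Taylor's formula and the equivalence of norms on cubic polynomials.

Second, a locally uniformly bounded sequence of 4-convex functions, defined on intervals exhausting $\mathbb R$, has a subsequence converging in $C^2$ on compact sets to a 4-convex function. The fourth derivatives then converge vaguely. Indeed, the identity $\int\chi\,dF'''=\int\chi^{(4)}F$ for test functions $\chi\ge0$ bounds the fourth derivatives locally, and (2.2) and the Arzelà–Ascoli theorem apply.

**Proof of Proposition 2.1.** Write $E_n'=n^{-1/2}\mathbb U_n\circ G_0$, where $\mathbb U_n$ is a uniform empirical process, extended with period 1. We have $h\downarrow0$ for $n\ge3$, $nh\uparrow\infty$, $nh/\log n\to\infty$ and $\log(1/h)/\log\log n\to\infty$.

Under these conditions the functional law of the logarithm holds (Deheuvels and Mason (1992); Mason (2004, Theorem 1)). It states that, for each $R>0$ and each nondegenerate compact interval $I$, the set of functions
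$$s\mapsto\frac{\mathbb U_n(u+hs)-\mathbb U_n(u)}{\sqrt{2h\log(1/h)}}\quad(|s|\le R),\qquad u\in I,$$
converges almost surely to $\{Z_\zeta:\|\zeta\|_2\le1\}$, in the Hausdorff distance of $\|\cdot\|_{[-R,R]}$. Rotating the uniform variables modulo 1 covers intervals that contain an integer. We apply the law to all integers $R$ and all $I$ with rational endpoints.

Note that $n^{-1/2}\sqrt{2h\log(1/h)}\sim\sqrt{2/5}\,h^3$. If $t_n\to t$ and $t_n/h\to\infty$, then $(G_0(t_n+hs)-G_0(t_n))/h\to g_0(t)s$ locally uniformly. A limit $Z_\zeta$ at the points $u=G_0(t_n)$ thus gives the limit $Z_\xi$ of $Z_{n,t_n}$, where
$$\xi(s)=\sqrt{2/5}\,\frac{g_0(t)}{\gamma(t)}\,\zeta(g_0(t)s),\qquad\|\xi\|_2^2=24\lambda(t)^5\|\zeta\|_2^2.$$
If $t_n/h\to c<\infty$, the limit is the same with $\xi$ set to zero on $(-\infty,-c)$. Diagonal arguments now give (a) and (b).

Since $g_0$ is bounded, the law also gives the oscillation bound in (d). The rest of (d) is the Glivenko–Cantelli theorem.

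Finally, the law of the iterated logarithm for the tail empirical process (Mason (1988)) gives $\|\mathbb U_n\|_{[0,Rh]}=O(\sqrt{h\log\log n})$ almost surely. By rotation and reflection, the same bound holds for the increments on either side of any fixed point. This proves (c). $\square$

**Proof of Proposition 2.2.** We have $\xi=(f-q)-w''$. The function $w$ is nonnegative and $C^1$, so $w'$ vanishes at its zeros. If $a<b$ are zeros, two integrations by parts give
$$\int_a^b(f-q)w''=\int_a^bw\,d(f-q)'=-24\int_a^bw.$$
This proves (2.1) with all integrals taken over $[a,b]$. Now let $a\to-\infty$ and $b\to\infty$.

Let $w_1,w_2$ be two excesses, with corresponding convex functions $f_1,f_2$, and put $z=w_1-w_2$. By (2.1), $z\in L^1$ and $z''\in L^2$. Taking Fourier transforms shows that $z,z'\in L^2$. Also
$$z\,dz'''=-w_2\,df_1'-w_1\,df_2'\le0.$$
Let $\chi\ge0$ be a test function equal to 1 near 0. Then $\int z''\,(\chi(\cdot/R)z)''\le0$. Letting $R\to\infty$ gives $z''=0$, and so $z=0$ by integrability. $\square$

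**Proof of Proposition 2.3.** *Step 1: knot intervals.* Let $[a,b]$ be a knot interval meeting $[0,\alpha]$. Let $\ell=b-a$, and let $\Omega$ be the oscillation of $E_n'$ on $[a,b]$. We first show that $a+\ell/3\le T$ for all such intervals, once $n$ is large.

If $\alpha<T$, there is eventually a knot in $(\alpha,T)$. Indeed, $\widehat G_n\to G_0$ uniformly by (1.2) and (1.3), and $G_0$ is not quadratic on $[\alpha,T]$.

If $\alpha=T$, then (1.2) shows that $\widehat g_n$ and the empirical measure have the same mass and mean on $[a,b]$. This mean is at most $T$. It is at least $a+\ell/3$, because $\widehat g_n$ is affine and nonnegative there. The same argument shows that every knot interval begins to the left of $T$.

Now consider the error of cubic Hermite interpolation at the midpoint, as in Balabdaoui and Rufibach (2007, Proposition 2.3):
$$\mathcal L(F)=F\Big(\frac{a+b}2\Big)-\frac{F(a)+F(b)}2-\frac\ell8\big(F'(a)-F'(b)\big).$$
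It vanishes on cubics, and $\mathcal L(w_n)\ge0$ by (1.2). Hence $\mathcal L(H_0)\le-\mathcal L(E_n)\le\ell\Omega$. The Peano representation is
$$\mathcal L(H_0)=\ell^3\int_a^bk\Big(\frac{x-a}\ell\Big)\,dg_0'(x),\qquad k(u)=k(1-u)=\frac{u^2(3-4u)}{48}\quad(0\le u\le\tfrac12).$$
The first third of $[a,b]$ contributes at least a positive constant times $\ell^4$. Thus $\ell^3\le C\Omega$, and Proposition 2.1(d) gives, uniformly over these intervals,
$$\ell=O(h),\qquad\Omega=O(h^3). \tag{2.3}$$
Applying (1.3) to $G=G_0+E_n'(a)$, we also get
$$\|w_n'\|_{[a,b]}\le3\Omega,\qquad\|w_n\|_{[a,b]}\le3\ell\Omega. \tag{2.4}$$

*Step 2: parts (a) and (c).* Along a regular sequence, $S_{n,t_n}\mathbb H_n\to Y_\xi$ locally uniformly, together with the first derivative, by (1.7). Compactness of 4-convex functions gives (c).

By (2.3) and (2.4), the functions $K_n=S_{n,t_n}\widehat H_n$ are also locally bounded. Let $K$ be a subsequential limit, and put $w=K-Y_\xi$. The differences $v_n=K_n-S_{n,t_n}\mathbb H_n$ are nonnegative and satisfy $v_n\,dK_n'''=0$. Hence $w\ge0$ and $w\,dK'''=0$. By (2.3), $w$ has a zero within a fixed distance of every point.

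So $w$ is an excess of $\xi$. By uniqueness the whole sequence converges, which gives (a). Proposition 2.1(b) and scaling then show that every $\xi\in L^2$ has an excess.

*Step 3: part (b).* Put $t_n^*=\min(t_n,\alpha)$. Pass to a subsequence along which $t_n^*\to t$ and $Z_{n,t_n^*}\to Z_\xi$ as in Proposition 2.1(a), and along which $t_n^*/h$ and $(\alpha-t_n^*)/h$ converge in $[0,\infty]$. If both of these limits are infinite and $t<T$, the subsequence is eventually regular.

Otherwise $\xi=0$, either by Proposition 2.1(c) or because $t=T$ and $\lambda(T)=0$. If $t_n\ge a_m$, then $w_n(t_n)=w_n'(t_n)=0$. If not, $t_n$ lies in a knot interval containing $t_n^*$. That interval has length $O(h)$, so its oscillation is $\Omega=o(h^3)$. The claim follows from (2.4). $\square$

**Proof of Proposition 2.4.** *Step 1: the cost of an affine piece.* We claim that
$$\min\Big\{\int(f-q)^2:\ f\text{ convex on }\mathbb R,\text{ affine on }[-1,1]\Big\}=24\Big(\kappa+\frac{16}{15}\Big). \tag{2.5}$$
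The triple angle formula gives $\theta^3+6\theta^2=8$. Define an even function $\phi$ by
$$\phi(s)=\begin{cases}-(1-s^2)^2-\frac12\theta^3(1-s^2),&0\le s\le1,\\ (s-1)(1+\theta-s)_+^3,&s\ge1.\end{cases}$$
At $s=1$ both pieces have value 0, first derivative $\theta^3$ and second derivative $\theta^3-8=-6\theta^2$. So $\phi\in C^2$.

The function $f_*=q+\phi''$ is constant on $[-1,1]$, has slope $24+18\theta$ on $[1,1+\theta]$, and equals $q$ beyond. It is convex, and $df_*'$ has atoms
$$24+18\theta\ \text{ at }\pm1,\qquad 6\theta\ \text{ at }\pm(1+\theta). \tag{2.6}$$
Moreover $\phi\,df_*'=0$, and $\phi\ge0$ outside $(-1,1)$. For any competitor $f$ we therefore have $\int(f-f_*)\phi''=\int\phi\,df'\ge0$. Consequently
$$\int(f-q)^2\ge\int(\phi'')^2=-24\int\phi=24\Big(\frac{16}{15}+\frac{2\theta^3}3-\frac{\theta^5}{10}\Big),$$
with equality for $f=f_*$. This is (2.5). A translate of $q$ differs from $q$ by an affine function. So for any interval of length $2L$, the minimum is $L^5$ times this value.

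*Step 2: reduction to one interval.* Let $V$ be the Sobolev space of functions $v$ on $[-1,1]$ with $v''\in L^2$ and $v=v'=0$ at $\pm1$. Put $\beta(s)=(1-s^2)^2$ and
$$N(v)=\kappa+\frac{16}{15}+\frac1{24}\int_{-1}^1\big((v'')^2+48v\big)=\kappa+\frac1{24}\int_{-1}^1(v''+\beta'')^2 .$$
We claim that
$$\sup_{\xi\in B_1}|w_\xi^{(j)}(0)|=\sup\Big\{\frac{|v^{(j)}(\tau)|}{N(v)^{(4-j)/5}}:\ 0\le v\in V,\ |\tau|<1\Big\}. \tag{2.7}$$

If $w_\xi^{(j)}(0)\ne0$, then 0 lies in a component $(c-L,c+L)$ of $\{w_\xi>0\}$. The convex function $f=(Y_\xi+w_\xi)''$ is affine there. For $v(s)=L^{-4}w_\xi(c+Ls)$, (2.1) and (2.5) give $L^5N(v)\le1$. This proves "$\le$".

Conversely, extend $0\le v\in V$ by zero. It is the excess of $\xi=f_*-q-v''$, and $\|\xi\|_2^2=24N(v)$. Translating $\xi$ translates its excess, so translation and scaling prove "$\ge$".

In the remaining steps we write $z=v+\beta$ and $\|z''\|_2^2=24x^2$ with $x\ge0$. Then $N(v)=\kappa+x^2$. The second derivatives of members of $V$ are exactly the functions in $L^2[-1,1]$ orthogonal to the affine functions.

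*Step 3: $j=0$.* Put $\sigma=1-\tau^2$. The squared $L^2[-1,1]$ distance from $(\tau-\cdot)_+$ to the affine functions is $\sigma^3/24$. The Cauchy–Schwarz inequality gives
$$v(\tau)\le x\sigma^{3/2}-\sigma^2=\sigma^2(x/\sqrt\sigma-1).$$
Also $N(v)\ge\sigma(\kappa+x^2/\sigma)$. Since $\sigma\le1$, the quotient in (2.7) is at most $\max_{u\ge0}(u-1)(\kappa+u^2)^{-4/5}$. The maximizer solves $3u^2-8u-5\kappa=0$. It is therefore $A$, and the maximum is $W_0$.

Equality holds for $\tau=0$ and
$$v_*(s)=A(1-3s^2+2|s|^3)-\beta(s)=(1-|s|)^2\big(A(1+2|s|)-(1+|s|)^2\big)\ge0. \tag{2.8}$$

*Step 4: $j=1$.* By reflection we may maximize $v'(\tau)/N(v)^{3/5}$. This quotient tends to 0 as $\|v''\|_2\to\infty$. Weak convergence in $V$ implies convergence in $C^1$, and $N$ is weakly lower semicontinuous. Hence there is a maximizer $(v,\tau)$, and $v'(\tau)>0$.

We have $v>0$ on $(-1,1)$. Otherwise, restrict $v$ to the component of $\{v>0\}$ containing $\tau$, of length $2L<2$, and rescale it to $\tilde v\in V$ as in Step 2. Then $L^5N(\tilde v)<N(v)$, so the quotient would increase.

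We may thus perturb $v$ by any $\chi\in C_c^\infty(-1,1)$. This gives $\int z''\chi''=B\chi'(\tau)$ with $B=20N(v)/v'(\tau)>0$, and by density the same holds for all $\chi\in V$. Therefore $z''=Bk_\tau$, where
$$k_\tau(s)=1_{[-1,\tau]}(s)-\frac{1+\tau}2+\frac34(1-\tau^2)s$$
is the indicator minus its affine projection. Since $z\ge\beta$ near $-1$, we need $k_\tau(-1)=-(1-\tau)(1+3\tau)/4>0$. So $\tau<-1/3$.

Put $y=1-3\tau^2\in(-2,2/3)$. Direct calculation gives $24\|k_\tau\|_2^2=4-y^2$ and
$$v'(\tau)=\sqrt{4-y^2}\,\Big(x-\frac{4\sigma}{\sqrt{27}}\Big),\qquad\text{where now }\ \sigma=\Big(\frac{(1-y)(2+y)}{2-y}\Big)^{1/2}\in(0,1].$$
As $N(v)\ge\sigma^2(\kappa+x^2/\sigma^2)$, the quotient is at most
$$\sqrt{4-y^2}\,\sigma^{-1/5}\max_{u\ge0}\frac{u-4/\sqrt{27}}{(\kappa+u^2)^{3/5}}=\sqrt{1-y^2/4}\,\sigma^{-1/5}\,W_1,$$
the maximum being attained at $u=\sqrt3A$. Since $y<2/3$,
$$\frac{\sigma^2}{1-y^2/4}=\Big(1+\frac{y^2}{4(1-y)}\Big)^{-1}\ge\Big(1+\frac{3y^2}4\Big)^{-1}\ge\Big(1-\frac{y^2}4\Big)^4 .$$
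So the quotient is at most $W_1$.

For equality take $\tau=-1/\sqrt3$ and $z''=12\sqrt3A\,k_\tau$, so that $y=0$ and $x=\sqrt3A$. It remains to check that $z\ge\beta$.

- On $[-1,\tau]$, with $u=1+s$, we have $z=Au^2(3+\sqrt3u)\ge u^2(2-u)^2=\beta$.
- On $[\tau,1]$, with $u=1-s$, we have $z=Au^2(3-\sqrt3u)$. The function $A(3-\sqrt3u)-(2-u)^2$ is concave, and it is positive at $u=0$ and at $u=1+1/\sqrt3$. $\square$

**Proof of Proposition 2.5.** *Step 1: the formula for $D$.* Fix $\xi$ and $\epsilon\ge0$. A 4-convex $K$ with $\|Y_\xi-K\|_\infty\le\epsilon$ exists if and only if
$$\int Y_\xi\psi^{(4)}+\epsilon\|\psi^{(4)}\|_1\ge0\quad\text{for all }0\le\psi\in C_c^\infty(\mathbb R).$$
Necessity follows from $\int K\psi^{(4)}\ge0$. For sufficiency, apply the minimax theorem to $\int(Y_\xi-e)\psi^{(4)}$, with $e$ in the weak\* compact ball of radius $\epsilon$ in $L^\infty$. It yields an $e$ such that $Y_\xi-e$ has a nonnegative fourth distributional derivative.

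Now $\int Y_\xi\psi^{(4)}=24\int\psi+\int\xi\psi''$. Taking the supremum over $\xi\in B_1$, and then optimizing over dilations of $\psi$, we get
$$D=\sup_\psi\frac{\sqrt{24}\|\psi''\|_2-24\|\psi\|_1}{\|\psi^{(4)}\|_1}=\sup_{u>0}\big(\sqrt{24\Lambda}\,u^{3/8}-24u\big)=40\Big(\frac{3\Lambda}{512}\Big)^{4/5}.$$

*Step 2: bounds for $\Lambda$ and $\rho$.* The cubic B-spline with knots $0,\pm1,\pm2$ and integral 1 has $\|\psi''\|_2^2=8/3$, and its fourth derivative has total variation 16. Mollifying it gives $\Lambda\ge1/12$.

For the upper bound, normalize so that $\|\psi\|_1=\|\psi^{(4)}\|_1=1$. Let $p(\omega)=|\int e^{-i\omega s}\psi(s)\,ds|$. Then $p\le\min(1,\omega^{-4})$ and $\pi\|\psi''\|_2^2=\int_0^\infty\omega^4p^2$.

The periodization of $\psi$ with period $2\pi/\omega$ is nonnegative. Evaluating its Fourier series where the first harmonic is smallest gives
$$p(\omega)\le\frac12+\sum_{j\ge2}p(j\omega)\le\frac12+\frac1{12\omega^4}.$$

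Next, $r(\omega)=\omega^8p(\omega)^2$ is the cosine transform of the autocorrelation of $\psi^{(4)}$. This autocorrelation has integral 0 and $L^1$ norm at most 1. Since $|\cos u+\frac14\cos2u-\frac14|\le1$, we have $r(\omega)+\frac14r(2\omega)\le1$. Thus for $b>0$,
$$\int_b^{4b}\omega^4p^2=\int_b^{2b}\Big(r(\omega)+\frac{r(2\omega)}8\Big)\frac{d\omega}{\omega^4}\le\frac7{24b^3}.$$
Summing over $b,4b,16b,\dots$ gives $\int_b^\infty\omega^4p^2\le8/(27b^3)$. Combining the three bounds,
$$\pi\Lambda\le\int_0^{0.64}\omega^4\,d\omega+\int_{0.64}^{1.15}\Big(\frac{\omega^4}4+\frac1{12}+\frac1{144\omega^4}\Big)d\omega+\frac8{27\cdot1.15^3}<0.3614 .$$
Hence $\Lambda<0.1151$ and $0.08974<D<0.1163$. It follows that $2.8<W_0/D<3.63$.

*Step 3: bounds for $M$.* Since $Y_\xi(0)=0$, we have $w_\xi(0)-K(0)\le W_0+\|Y_\xi-K\|_\infty$ for $\xi\in B_1$. So $M\le1+\rho$.

For the lower bound take $\xi=f_*-q-v_*''$, with $v_*$ from (2.8) extended by zero. Then $\xi\in B_\lambda$ for $\lambda^5=A^2+\kappa$, and $\lambda^4D=(A-1)/\rho<0.73$. Put $b=1+\theta$, $a=\sqrt{(7+b^2)/8}=1.1864\ldots$, and
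$$U(s)=7(1-|s|)_+^3-8(a-|s|)_+^3+(b-|s|)_+^3,\qquad K=Y_\xi+v_*-U+0.73 .$$
On $[-1,1]$ the odd powers of $|s|$ cancel, and $U(s)=U(0)-cs^2$ with $2.43<U(0)<2.44$ and $1.28<c<1.29$. The positive part of $U^{(4)}$ consists of atoms 42 at $\pm1$ and 6 at $\pm b$. By (2.6), $K$ is 4-convex.

On $[0,1]$ we have $0\le v_*-(2-7s^2+6s^3-s^4)\le0.034$. Therefore
$$0<0.39+s^2(5.71-6s+s^2)\le U-v_*\le0.44+s^2(5.72-6s+s^2)<1.46 .$$
(The last polynomial attains its maximum, about 1.444, at $s\approx0.766$.) On $[1,\infty)$ we have $v_*=0$, and $U$ decreases from $U(1)<1.16$ to 0.

Thus $\|Y_\xi-K\|_\infty\le0.73$, while $w_\xi(0)-K(0)=U(0)-0.73>1.7$. Scaling gives $M\ge1.7/0.73>2.3$. $\square$

**Proof of Proposition 2.6.** *Step 1: strictly 4-convex local approximations.* Choose $\delta\in(0,1)$ with $(1-\delta)^{-3/5}D\Gamma<\epsilon$. We have
$$Y_\zeta=\delta s^4+(1-\delta)Y_{\zeta/(1-\delta)} .$$
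By the definition of $D$ and scaling, for every $x\in[0,\alpha]$ and $\zeta\in B_{\lambda(x)}$ there is therefore a function $Q$ with
$$Q^{(4)}\ge24\delta,\qquad\gamma(x)\|Y_\zeta-Q\|_\infty<\epsilon. \tag{2.9}$$
Let $\mathcal Q$ be the class of functions that satisfy (2.9) for some such $x$ and $\zeta$. If $K$ is prescribed, we take $\delta$ so small that $K\in\mathcal Q$.

For a test function $\chi$,
$$\int\chi\,dQ'''=24\int\chi+\int\zeta\chi''+\int(Q-Y_\zeta)\chi^{(4)} .$$
Using translates of one $\chi\ge1_{[0,1]}$, we see that $Q^{(4)}$ gives mass at most $C_1$ to every unit interval, uniformly over $Q\in\mathcal Q$. Here and below, the $C_i$ depend only on $g_0,\alpha,\epsilon,\delta$.

Fix $R\ge1$. We claim that for all large $n$ and every $x\in[0,\alpha]$ there is a function $P$ with
$$S_{n,x}P\in\mathcal Q,\qquad|\mathbb H_n-P|\le\epsilon h^4\ \text{ on }[x-2Rh,x+2Rh]\cap[0,\alpha]. \tag{2.10}$$
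Suppose that this fails at a sequence of points. Pass to a subsequence as in Proposition 2.1(a), and take $Q$ from (2.9) for its limit. By (1.7), this $Q$ yields (2.10) for large $n$, a contradiction. For the same reason, at $x=t_n$ we may take $S_{n,t_n}P=K$.

*Step 2: joining the pieces.* Choose points $0=x_0<\dots<x_N=\alpha$ with spacings in $[Rh,2Rh]$, including $t_n$ if it is given. For $0<i<N$, let $P_i$ satisfy (2.10) at $x_i$, with the prescribed choice at $t_n$. At the ends put
$$P_0=H_0,\qquad P_N=H_0+E_n(\alpha)+E_n'(\alpha)(\cdot-\alpha).$$
By Proposition 2.1(c), these two functions satisfy the inequality in (2.10) at $0$ and $\alpha$ respectively, for large $n$.

On $(0,\alpha)$, every $P_i^{(4)}$ is at least $\eta=\delta\min_{[0,\alpha]}g_0''>0$ and gives mass at most $C_2h$ to intervals of length $h$. On $(x_i,x_{i+1})$ the difference $\Delta_i=P_{i+1}-P_i$ is bounded by $2\epsilon h^4$. So (2.2) gives $|\Delta_i^{(j)}|\le C_3h^{4-j}$ there, for $j\le3$.

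Take smooth functions $\chi_i:[x_i,x_{i+1}]\to[0,1]$, equal to 0 near $x_i$ and to 1 near $x_{i+1}$, with $|\chi_i^{(j)}|\le C_4(Rh)^{-j}$ for $j\le4$. Define
$$F_n=P_i+\chi_i\Delta_i\ \text{ on }[x_i,x_{i+1}],\qquad F_n=P_N\ \text{ on }[\alpha,\infty).$$
By Leibniz' rule, on each cell,
$$F_n^{(4)}=(1-\chi_i)P_i^{(4)}+\chi_iP_{i+1}^{(4)}+\sum_{j=1}^4\binom4j\chi_i^{(j)}\Delta_i^{(4-j)}\ge\eta-\frac{C_5}R .$$
The constants do not depend on $R$, so we may fix $R\ge C_5/\eta$. Since $F_n=P_i$ near each $x_i$, the function $F_n$ is then 4-convex on $[0,\infty)$, and it has the prescribed value at $t_n$.

On each cell $F_n$ is a pointwise convex combination of $P_i$ and $P_{i+1}$. Hence $\|\mathbb H_n-F_n\|_{[0,\alpha]}\le\epsilon h^4$. If $\alpha=T$, then $E_n'=0$ on $[T,\infty)$, so $F_n=\mathbb H_n$ there. $\square$

## References

Balabdaoui, F. and Rufibach, K. (2007), A second Marshall inequality in convex estimation, preprint hal-00363236.

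Balabdaoui, F. and Wellner, J. A. (2007), A Kiefer–Wolfowitz theorem for convex densities, *IMS Lecture Notes–Monograph Series* **55**, 1–31.

Deheuvels, P. and Mason, D. M. (1992), Functional laws of the iterated logarithm for the increments of empirical and quantile processes, *Ann. Probab.* **20**, 1248–1287.

Dümbgen, L., Rufibach, K. and Wellner, J. A. (2007), Marshall's lemma for convex density estimation, *IMS Lecture Notes–Monograph Series* **55**, 101–107.

Dümbgen, L., Wellner, J. A. and Wolff, M. (2016), A law of the iterated logarithm for Grenander's estimator, *Stochastic Process. Appl.* **126**, 3854–3864.

Durot, C. and Tocquet, A.-S. (2003), On the distance between the empirical process and its concave majorant in a monotone regression framework, *Ann. Inst. H. Poincaré Probab. Statist.* **39**, 217–240.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001a), A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$, *Ann. Statist.* **29**, 1620–1652.

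Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001b), Estimation of a convex function: characterizations and asymptotic theory, *Ann. Statist.* **29**, 1653–1698.

Kiefer, J. and Wolfowitz, J. (1976), Asymptotically minimax estimation of concave and convex distribution functions, *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete* **34**, 73–85.

Marshall, A. W. (1970), Discussion of Barlow and van Zwet's paper, in M. L. Puri, ed., *Nonparametric Techniques in Statistical Inference* (Cambridge University Press, London) 174–176.

Mason, D. M. (1988), A strong invariance theorem for the tail empirical process, *Ann. Inst. H. Poincaré Probab. Statist.* **24**, 491–506.

Mason, D. M. (2004), A uniform functional law of the logarithm for the local empirical process, *Ann. Probab.* **32**, 1391–1418.
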